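# Weight decay among the spectral regularization techniques: a distribution-free comparison

Claude

*Autonomous unpublished manuscript*

**Abstract** Weight decay with kernel units centered at the data is compared, problem by problem, with other spectral regularization techniques. For every kernel with $K(x,x)\le s_K^2$, every distribution with square-integrable output, and every sample size $m$, the expected excess error of weight decay with parameter $\gamma^2m$ is at most $\big(\frac{1+\sqrt2}{2}+\frac{5s_K^2}{\gamma m}\big)^2$ times that of Tikhonov's regularization with parameter $\gamma$. For constant noise variance and cut-off levels above a multiple of $s_K^2\log m$, we then ask which monotone filtering factors dominate a given one, $W$, up to a constant that is uniform over bounded kernels and input distributions. If $1-W(s)$ decays no faster than $1/s$, they are characterized by two pointwise inequalities. If $1-W(s)=O(s^{-q})$ with $q>1$, as for weight decay, they are only the rescalings of $W$. In particular, for each large $m$ there is a well-specified problem with unit noise on which weight decay has excess error $O(1/m)$, while Tikhonov's regularization, gradient flow, and principal component regression have excess error at least of order $m^{-3/4}/\log^4m$, however they are tuned.

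**Keywords** Weight decay · Tikhonov's regularization · Filtering factors · Generalization · Risk comparison

## 1 Introduction

Supervised learning seeks a function $f$ with small expected error $\mathcal E(f)\triangleq\int(f(x)-y)^2\,dP(x,y)$, when the distribution $P$ is known only through $m$ independent examples $(x_i,y_i)$. Kernel methods look for it among the expansions $f=\sum_ic_iK(x_i,\cdot)$ and add a penalty to the empirical error. In *Tikhonov's regularization*, or ridge regression, the penalty is the squared norm of $f$ in the Hilbert space of the kernel. In *weight decay* it is the squared Euclidean norm of the coefficients.

Gnecco and Sanguineti (2009) compared these two techniques, and a mixture of them, through their filtering factors. They observed that weight decay suppresses the small eigenvalues of the Gram matrix more strongly, and offered this as a reason for using it. Filtering factors describe the fit at the sample points. The question behind the comparison concerns new inputs: does a better filtering factor generalize better, whatever the distribution?

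Learning rates over classes of distributions are known for weight decay (Sun and Wu 2011; Guo and Shi 2019) and for general spectral techniques (Bauer et al. 2007). Such rates do not compare two techniques on the same problem. Li et al. (2024) found the asymptotic error of analytic filters, under power-law decay of the eigenvalues and further regularity assumptions.

Finite-sample comparisons on individual problems were first obtained for fixed inputs, where they reduce to scalar inequalities. In that setting, principal component regression (Dhillon et al. 2013) and gradient flow (Ali et al. 2019) are never worse than ridge regression by more than a constant factor. For random inputs, Wu et al. (2025) proved that gradient descent dominates ridge regression in well-specified linear models whose whitened inputs have independent sub-Gaussian coordinates. Kim et al. (2026) showed, in a random-design model of linear regression, that principal component regression dominates every monotone spectral filter. Kahalé (2026) compared stochastic gradient descent with ridge regression under moment conditions and a lower bound on the regularization parameter.

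In this work the kernel is bounded and the input distribution is arbitrary. The regression function need not belong to the hypothesis space. We obtain three results.

First, weight decay is never worse than Tikhonov's regularization by more than an explicit factor depending only on $s_K^2/(\gamma m)$ (Theorem 1). This holds for every sample size and any noise of finite variance. The factor tends to $(3+2\sqrt2)/4\approx1.46$ as $\gamma m/s_K^2\to\infty$. Without a lower bound on $\gamma m/s_K^2$, no uniform factor exists (Proposition 6).

Second, for constant noise variance and cut-off levels above a multiple of $s_K^2\log m$, the scalar inequalities remain the exact criterion for dominating a filtering factor $W$ with $1-W(s)\ge c/(1+s)$ (Theorem 3 and Proposition 3). Tikhonov's regularization and the mixed technique are of this kind.

Third, the criterion fails completely when $1-W(s)=O(s^{-q})$ with $q>1$. Such a factor is dominated only by its own rescalings, and every other filtering factor loses a power of $m$ against it on some problem (Theorem 4). Hence the optimality of principal component regression does not extend to all bounded input distributions. Under the restrictions just stated, weight decay strictly improves on the mixed technique, which strictly improves on Tikhonov's regularization, and no other monotone filtering factor improves on weight decay.

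Section 2 fixes the notation. Section 3 compares weight decay with Tikhonov's regularization. Sections 4 and 5 treat the two kinds of filtering factors, and Sect. 6 derives the resulting ordering. Section 7 contains some concluding remarks.

## 2 Preliminaries

Let $K$ be a measurable positive-semidefinite kernel on a set $X$, with separable reproducing kernel Hilbert space $(\mathcal H_K,\langle\cdot,\cdot\rangle_K)$. We write $K_x\triangleq K(x,\cdot)$ and assume that $s_K\triangleq\sup_x\sqrt{K(x,x)}$ is positive and finite. A *learning problem* consists of such a kernel and a distribution $P$ on $X\times\mathbb R$ with $\mathbb Ey^2<\infty$. We denote by $\rho$ the distribution of $x$, and let
$$f_*(x)\triangleq\mathbb E[y\mid x],\qquad\sigma^2(x)\triangleq\operatorname{Var}(y\mid x).$$

The sample consists of $m$ independent pairs $(x_i,y_i)$ with distribution $P$. Its Gram matrix is $\mathcal K$ and its output vector is $\mathbf y$. By $\|\cdot\|_\rho$ we denote the norm of $L^2(\rho)$, and $\|h\|_m^2\triangleq\frac1m\sum_ih(x_i)^2$.

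A *filtering factor* is a nondecreasing, right-continuous function $W:[0,\infty)\to[0,1]$ such that $W(s)\to1$ as $s\to\infty$ and $W(s)\le a\sqrt s$ for some $a\ge1$. At the *cut-off level* $\mu>0$ it defines the estimator
$$f_{W,\mu}\triangleq\sum_{i=1}^mc_iK_{x_i},\qquad\mathbf c=\mathcal K^+W(\mathcal K/\mu)\,\mathbf y,\tag{1}$$
where $\mathcal K^+$ is the pseudoinverse. Adding a null vector of $\mathcal K$ to $\mathbf c$ does not change the function. By the spectral theorem,
$$\sup_x|f_{W,\mu}(x)|\le s_K\|f_{W,\mu}\|_K\le a\,s_K\|\mathbf y\|_2/\sqrt\mu.\tag{2}$$
The functions $W(\cdot/\nu)$, $\nu>0$, are the *rescalings* of $W$. They define the same family of estimators.

The minimizer of
$$\tfrac1m\|\mathcal K\mathbf c-\mathbf y\|_2^2+\gamma_T\,\mathbf c^\top\mathcal K\mathbf c+\gamma_{WD}\|\mathbf c\|_2^2$$
filters an eigenvalue $\lambda$ of $\mathcal K$ by $\lambda^2/(\lambda^2+\gamma_Tm\lambda+\gamma_{WD}m)$; see Gnecco and Sanguineti (2009). So Tikhonov's regularization and weight decay correspond to
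$$W_T(s)\triangleq\frac s{1+s},\quad\mu=\gamma_Tm,\qquad\text{and}\qquad W_{WD}(s)\triangleq\frac{s^2}{1+s^2},\quad\mu=\sqrt{\gamma_{WD}m}.$$
In subscripts we abbreviate these factors by $T$ and $WD$. The mixed technique has the factor $s^2/(1+\beta s+s^2)$, with $\mu=\sqrt{\gamma_{WD}m}$ and $\beta=\gamma_Tm/\mu$. We regard $\beta>0$ as fixed.

The *expected excess error* is
$$\mathcal R_W(\mu)\triangleq\mathbb E\,\mathcal E(f_{W,\mu})-\mathcal E(f_*)=\mathbb E\|f_{W,\mu}-f_*\|_\rho^2.$$
Let $\bar f_W$ be the estimator (1) computed from the noiseless outputs $f_*(x_i)$, and let $f_W^{(k)}$ be the one computed from the $k$th unit vector. Since (1) is linear in $\mathbf y$,
$$\mathcal R_W(\mu)=\mathcal B_W+\mathcal N_W,\qquad\mathcal B_W\triangleq\mathbb E\|\bar f_W-f_*\|_\rho^2,\qquad\mathcal N_W\triangleq\mathbb E\sum_{k=1}^m\sigma^2(x_k)\|f_W^{(k)}\|_\rho^2.\tag{3}$$

We say that a filtering factor $V$ *dominates* $W$ if there are constants $C_0,C_1$ such that
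$$\inf_{\nu>0}\mathcal R_V(\nu)\le C_0\,\mathcal R_W(\mu)\tag{4}$$
for every learning problem with constant $\sigma^2(\cdot)$, every $m\ge3$, and every $\mu\ge C_1s_K^2\log m$. The level $\nu$ may thus be tuned with full knowledge of the problem.

Finally, $W$ is *slow* if $\inf_{s\ge0}(1+s)(1-W(s))>0$. It is *fast* if $1-W(s)=O(s^{-q})$ as $s\to\infty$ for some $q>1$. In the language of inverse problems, the fast factors are those with qualification greater than one.

## 3 Weight decay versus Tikhonov's regularization

The comparison rests on the identity
$$\frac{\lambda}{\lambda^2+\mu^2}=\operatorname{Re}\frac1{\lambda+\mathrm i\mu}.\tag{5}$$
It shows that weight decay is the real part of Tikhonov's regularization with an imaginary parameter, so the classical leave-one-out formula applies to it. Exchangeability and rank-one updates were used by Mourtada and Rosasco (2022) to bound the error of ridge regression. Complex resolvents were used by Li et al. (2024) to study analytic filters.

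Fix $\mu>0$ and $m+1$ points $x_0,\dots,x_m$. For $\mathbf v\in\mathbb R^{m+1}$, let $L_W\mathbf v$ be the vector of leave-one-out residuals. Its $j$th component is $v_j-f_{W,\mu}(x_j)$, with the estimator computed from the $m$ pairs $(x_i,v_i)$, $i\ne j$. Let $\mathbf e_k$ be the $k$th unit vector, and let $\Pi_k$ set the $k$th component of a vector to zero. We write
$$\kappa_0\triangleq\frac{1+\sqrt2}2=\max_{s\ge0}\frac{1+s}{1+s^2}=\max_{s\ge0}\frac{s(1+s)}{1+s^2},\qquad\theta\triangleq\frac{s_K^2}\mu.\tag{6}$$

The next proposition involves no randomness.

**Proposition 1** *For all points $x_0,\dots,x_m$, every $\mathbf v\in\mathbb R^{m+1}$, and every $k$,*

(i) $\|L_{WD}\mathbf v\|_2\le(\kappa_0+\sqrt2\,\theta)\|L_T\mathbf v\|_2$;

(ii) $\|\Pi_kL_{WD}\mathbf e_k\|_2\le(\kappa_0+5\theta)\|\Pi_kL_T\mathbf e_k\|_2$.

*Proof* In this proof $\mathcal K$ is the Gram matrix of all $m+1$ points. Let $\mathcal K_j$ be the matrix without its $j$th row and column, and let $\mathbf k_j\triangleq(K(x_i,x_j))_{i\ne j}$. For $z\in\{1,\mathrm i\}$, define
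$$r_z(s)\triangleq\frac z{s+z},\qquad R_z\triangleq r_z(\mathcal K/\mu),\qquad\ell_j(z)\triangleq\Big\langle K_{x_j},\Big(\sum_{i\ne j}K_{x_i}\otimes K_{x_i}+\mu z\Big)^{-1}K_{x_j}\Big\rangle_K,$$
with the inner product extended bilinearly. Then $|\ell_j(z)|\le\theta$ and $\ell_j(1)\ge0$. The Schur complement of $\mathcal K_j+\mu z$ in $\mathcal K+\mu z$ is
$$K(x_j,x_j)+\mu z-\mathbf k_j^\top(\mathcal K_j+\mu z)^{-1}\mathbf k_j=\mu z\,(1+\ell_j(z)).$$
Block inversion therefore gives
$$v_j-\mathbf k_j^\top(\mathcal K_j+\mu z)^{-1}(v_i)_{i\ne j}=(1+\ell_j(z))\,(R_z\mathbf v)_j.$$
The left-hand side equals $(L_T\mathbf v)_j$ for $z=1$. For $z=\mathrm i$ its real part equals $(L_{WD}\mathbf v)_j$, by (5). Hence
$$|(L_T\mathbf v)_j|\ge|(R_1\mathbf v)_j|,\qquad|(L_{WD}\mathbf v)_j|\le|(\operatorname{Re}R_{\mathrm i}\mathbf v)_j|+\theta\,|(R_{\mathrm i}\mathbf v)_j|.\tag{7}$$

(i) On $[0,\infty)$ we have $\operatorname{Re}r_{\mathrm i}(s)=(1+s^2)^{-1}\le\kappa_0r_1(s)$ and $|r_{\mathrm i}(s)|\le\sqrt2\,r_1(s)$. The statement follows from (7) and the spectral theorem.

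(ii) Define $s_0\ge0$ by $r_1(s_0)=(R_1)_{kk}$. Jensen's inequality gives $(R_1)_{kk}\ge r_1(\mathcal K_{kk}/\mu)$, so $s_0\le\theta$. By the choice of $s_0$,
$$\Pi_kR_1\mathbf e_k=(R_1-r_1(s_0))\mathbf e_k,\qquad\Pi_kR_{\mathrm i}\mathbf e_k=\Pi_k(R_{\mathrm i}-r_{\mathrm i}(s_0))\mathbf e_k.$$
For $s\ne s_0$,
$$\left|\frac{r_{\mathrm i}(s)-r_{\mathrm i}(s_0)}{r_1(s)-r_1(s_0)}\right|=\frac{(1+s)(1+s_0)}{|s+\mathrm i|\,|s_0+\mathrm i|}\le2,$$
and, by (6),
$$\left|\frac{\operatorname{Re}(r_{\mathrm i}(s)-r_{\mathrm i}(s_0))}{r_1(s)-r_1(s_0)}\right|=\frac{(s+s_0)(1+s)}{1+s^2}\cdot\frac{1+s_0}{1+s_0^2}\le\kappa_0\frac{(1+s_0)^2}{1+s_0^2}\le\kappa_0(1+2\theta).$$
Now (7) and the spectral theorem give (ii), with the factor $\kappa_0(1+2\theta)+2\theta\le\kappa_0+5\theta$. □

**Theorem 1** *For every learning problem, every positive integer $m$, and every $\mu>0$,*
$$\mathcal R_{WD}(\mu)\le\Big(\frac{1+\sqrt2}2+\frac{5s_K^2}\mu\Big)^2\,\mathcal R_T(\mu).$$
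*With $\mu=\gamma m$, this compares weight decay with parameter $\gamma^2m$ and Tikhonov's regularization with parameter $\gamma$.*

*Proof* Draw $x_0,\dots,x_m$ independently from $\rho$, and let $\mathbf v=(f_*(x_j))_j$. Each point can serve as a test input for the estimator built from the others. So (3) gives, for every $W$,
$$\mathcal B_W=\frac{\mathbb E\|L_W\mathbf v\|_2^2}{m+1},\qquad\mathcal N_W=\frac1{m+1}\,\mathbb E\sum_{k=0}^m\sigma^2(x_k)\|\Pi_kL_W\mathbf e_k\|_2^2.$$
Apply Proposition 1 (i) to the first expression and Proposition 1 (ii) to the second. □

The constant $\kappa_0$ cannot be lowered. If $X$ is a single point, $K=1$, and $y=1$, then $\mathcal R_W(\mu)=(1-W(m/\mu))^2$. For $m/\mu=\sqrt2-1$ the ratio of the two errors is $\kappa_0^2$, while $s_K^2/\mu\to0$ as $m\to\infty$.

By Theorem 1, every upper bound on the expected excess error of Tikhonov's regularization with $\gamma\ge s_K^2/m$ holds also for weight decay, up to an absolute constant and with no additional hypothesis.

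## 4 Comparison with slow filtering factors

We now show that inequalities between filtering factors carry over to expected errors, with almost the same constant, when the factor to be dominated is slow. Given $m$ and $\mu$, let $\gamma\triangleq\mu/m$ and
$$A\triangleq\mathbb E[K_x\otimes K_x]+\gamma I,\qquad\hat A\triangleq\frac1m\sum_{i=1}^mK_{x_i}\otimes K_{x_i}+\gamma I,$$
$$\eta\triangleq\frac1m\sup_x\langle K_x,A^{-1}K_x\rangle_K,\qquad Q\triangleq2+\frac{s_K^2}\gamma.$$
We shall require $\eta\log Q$ to be small. Since $\eta\le s_K^2/\mu$, for $m\ge3$ and $C_1\ge1$ we have
$$\mu\ge C_1s_K^2\log m\quad\Longrightarrow\quad\eta\log Q\le2/C_1.\tag{8}$$

Comparing $\hat A$ with $A$ is a standard step in the analysis of ridge regression (Caponnetto and De Vito 2007; Hsu et al. 2014). We use the following special case of a matrix Bernstein inequality.

**Theorem 2** (Hsu et al. 2012) *Let $Y_1,\dots,Y_m$ be independent, identically distributed, centered random symmetric matrices. Suppose that $\|Y_1\|\le L$ almost surely, $\|\mathbb EY_1^2\|\le L$, and $\operatorname{tr}\mathbb EY_1^2\le LQ$. For every $t>0$, the largest eigenvalue of $\frac1m\sum_iY_i$ exceeds $\sqrt{2Lt/m}+Lt/(3m)$ with probability at most $Qt/(e^t-t-1)$.*

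For a filtering factor $F$ and $\mathbf v=(f_*(x_i))_i$, the noiseless training error is
$$\hat{\mathcal B}_F\triangleq\|\bar f_F-f_*\|_m^2=\tfrac1m\|(I-F(\mathcal K/\mu))\mathbf v\|_2^2.\tag{9}$$
The next proposition compares it with the error on new inputs. The estimate is purely relative, which is what a comparison on every problem requires.

**Proposition 2** *For all $a\ge1$ and $\varepsilon>0$ there is $\delta>0$ with the following property. If $F$ is a filtering factor with $F(s)\le a\sqrt s$ and $\eta\log Q\le\delta$, then*
$$|\mathcal B_F-\mathbb E\hat{\mathcal B}_F|\le\varepsilon\,(\mathbb E\hat{\mathcal B}_F+\mathbb E\hat{\mathcal B}_T).$$

*Proof* We denote by $C$ constants that depend only on $a$. It suffices to take $\varepsilon\le1/4$ and prove the bound with $C\varepsilon$ in place of $\varepsilon$.

*Step 1: decomposition.* Let
$$f_\gamma\triangleq A^{-1}\mathbb E[f_*(x)K_x],\qquad\Delta\triangleq f_*-f_\gamma,\qquad b\triangleq\|\Delta\|_\rho.$$
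Then $\mathbb E[\Delta(x)K_x]=\gamma f_\gamma$. In particular, $\gamma\|f_\gamma\|_K\le s_Kb$ and $\sup|f_\gamma|\le Qb$. The vector
$$\xi\triangleq\frac1m\sum_i\Delta(x_i)K_{x_i}-\gamma f_\gamma$$
is an average of independent centered terms, so $\mathbb E\langle\xi,A^{-1}\xi\rangle_K\le\eta b^2$.

Write $|||h|||^2\triangleq\langle h,\hat Ah\rangle_K=\|h\|_m^2+\gamma\|h\|_K^2$ and $\omega^2\triangleq\langle\xi,\hat A^{-1}\xi\rangle_K$. The normal equation of Tikhonov's regularization gives $\hat A(\bar f_T-f_\gamma)=\xi$. Hence
$$|||\bar f_T-f_\gamma|||=\omega,\qquad\big|\hat{\mathcal B}_T^{1/2}-\|\Delta\|_m\big|\le\omega.\tag{10}$$

Let $s_k$ range over the positive eigenvalues of $\mathcal K/\mu$, and let $\tilde v_k$ be the corresponding coordinates of $\mathbf v$ in an orthonormal eigenbasis. Then
$$|||\bar f_F-\bar f_T|||^2=\frac1m\sum_k(F(s_k)-W_T(s_k))^2\Big(1+\frac1{s_k}\Big)\tilde v_k^2\le2\hat{\mathcal B}_F+8a^2\hat{\mathcal B}_T.$$
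For $s_k\ge1$ we have used $(F-W_T)^2\le(1-F)^2+(1-W_T)^2$. For $s_k<1$ we have used $(F-W_T)^2\le a^2s_k$ and $1-W_T\ge1/2$. So $d\triangleq\bar f_F-f_\gamma$ satisfies
$$|||d|||^2\le C(\hat{\mathcal B}_F+\hat{\mathcal B}_T+\omega^2).\tag{11}$$

We have $\bar f_F-f_*=d-\Delta$ and $\mathbb E\|\Delta\|_m^2=b^2$. Expanding the squares gives
$$\mathcal B_F-\mathbb E\hat{\mathcal B}_F=2\,\mathbb E\langle\xi,d\rangle_K+\mathbb E\langle d,(A-\hat A)d\rangle_K.\tag{12}$$

*Step 2: the exceptional event.* Let $Z\triangleq\|A^{-1/2}(\hat A-A)A^{-1/2}\|$ and $u_i\triangleq A^{-1/2}K_{x_i}$. Then $\|u_i\|_K^2\le m\eta$, and $\mathbb E[u_i\otimes u_i]$ has norm at most $1$ and trace at most $Q$.

Apply Theorem 2 to $\pm(u_i\otimes u_i-\mathbb E[u_i\otimes u_i])$, with $L=m\eta$ and $t=\varepsilon^2/(16\eta)$. In infinite dimension, apply it to increasing finite-dimensional compressions and pass to the limit. For small $\delta$ we have $\eta\le\varepsilon^2$ and $t\ge3$, so that $t/(e^t-t-1)\le e^{-t/2}$. Decreasing $\delta$ if necessary, we get
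$$\Pr(Z>\varepsilon/2)\le2Q^{1-\varepsilon^2/(32\delta)}\le\varepsilon^2Q^{-3}.$$

Replacing one input by an independent copy changes $Z$ by at most $\eta\le\varepsilon/2$. Therefore the event $E\triangleq\{Z>\varepsilon\}$ satisfies $\Pr(E\mid x_i)\le\varepsilon^2Q^{-3}$ for each $i$, and
$$\mathbb E\big[1_E(\|\Delta\|_m^2+b^2)\big]\le2\varepsilon^2Q^{-3}b^2.\tag{13}$$
For every sample, $\|\xi\|_K\le s_K(\|\Delta\|_m+b)$, and both $\hat{\mathcal B}_F$ and $\hat{\mathcal B}_T$ are at most $\|f_*\|_m^2\le(\|\Delta\|_m+Qb)^2$. With (11), this yields
$$\omega^2\le2Q(\|\Delta\|_m^2+b^2),\qquad|||d|||^2\le CQ^2(\|\Delta\|_m^2+b^2).\tag{14}$$

*Step 3: conclusion.* Outside $E$ we have $A\preceq2\hat A$. By (13) and (14),
$$\mathbb E\omega^2\le2\eta b^2+4\varepsilon^2Q^{-2}b^2\le3\varepsilon^2b^2.$$
Together with (10), this gives $b^2\le4\,\mathbb E\hat{\mathcal B}_T$.

For the first term of (12), use $2|\langle\xi,d\rangle_K|\le\omega^2/\varepsilon+\varepsilon|||d|||^2$. For the second, $|\langle d,(A-\hat A)d\rangle_K|$ is at most $2\varepsilon|||d|||^2$ outside $E$, and at most $Q|||d|||^2$ on $E$. By (13) and (14),
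$$|\mathcal B_F-\mathbb E\hat{\mathcal B}_F|\le3\varepsilon\,\mathbb E|||d|||^2+C\varepsilon b^2.$$
The statement follows from (11) and the bounds on $\mathbb E\omega^2$ and $b^2$. □

**Theorem 3** *Let $W$ be a slow filtering factor, and let $V$ be a filtering factor such that, for some $\kappa$,*
$$V(s)\le\kappa W(s)\quad\text{and}\quad1-V(s)\le\kappa\,(1-W(s))\qquad\text{for all }s\ge0.\tag{15}$$
*For every $\varepsilon>0$ there is $\delta>0$, depending only on $V$, $W$, and $\varepsilon$, such that*
$$\mathcal R_V(\mu)\le(1+\varepsilon)\,\kappa^2\,\mathcal R_W(\mu)$$
*for every learning problem with constant noise variance and all $m,\mu$ with $\eta\log Q\le\delta$. In particular, $V$ dominates $W$.*

*Proof* When $\sigma^2$ is constant, the sum in (3) is $\sigma^2$ times the squared Hilbert–Schmidt norm of the map $\mathbf y\mapsto f_{W,\mu}\in L^2(\rho)$. Computing it in an orthonormal basis of eigenvectors $\mathbf u_k$ of $\mathcal K$, with eigenvalues $\lambda_k$, we get
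$$\mathcal N_W=\sigma^2\,\mathbb E\sum_{\lambda_k>0}\frac{W(\lambda_k/\mu)^2}{\lambda_k^2}\Big\|\sum_iu_{k,i}K_{x_i}\Big\|_\rho^2.$$
Hence $\mathcal N_V\le\kappa^2\mathcal N_W$.

Adding the inequalities (15) shows that $\kappa\ge1$. By (9), $\hat{\mathcal B}_V\le\kappa^2\hat{\mathcal B}_W$. Since $W$ is slow, also $\hat{\mathcal B}_T\le C\hat{\mathcal B}_W$, where $C$ depends only on $W$. Proposition 2 with tolerance $\varepsilon'$ gives
$$\mathcal B_V\le(1+(1+C)\varepsilon')\,\kappa^2\,\mathbb E\hat{\mathcal B}_W,\qquad\mathcal B_W\ge(1-(1+C)\varepsilon')\,\mathbb E\hat{\mathcal B}_W.$$
Taking $\varepsilon'$ small proves the inequality. Domination follows from (8). □

The next proposition shows that (15) is necessary, even though the competing technique may be tuned separately for each problem.

**Proposition 3** *If $V$ dominates a slow filtering factor $W$, then some rescaling of $V$ satisfies (15) for some $\kappa$.*

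*Proof* Fix $0<s<\bar s<s'$, $0<t'<\bar t<t$, and $\varepsilon>0$. Let
$$h\triangleq\frac1{1-W(s)},\qquad N\triangleq\lceil(W(t)+\varepsilon)^{-2}\rceil.$$
Take $\rho$ uniform on $\{0,\dots,N\}$. Let $K$ be diagonal, with $K(0,0)=(N+1)\bar s/m$ and $K(j,j)=(N+1)\bar t/m$ for $j\ge1$. Let $f_*=h\sqrt{N+1}\,1_{\{0\}}$ and $\sigma^2=m$. The level $\mu=1$ is allowed in (4) for large $m$.

Suppose that $j$ occurs $m_j$ times in the sample, and let $\lambda_j\triangleq m_jK(j,j)$. Given the inputs, the excess error of a factor $F$ at level $\nu$ has expectation
$$h^2(1-F(\lambda_0/\nu))^2+\sum_{j:\,m_j>0}\frac m{(N+1)m_j}F(\lambda_j/\nu)^2.$$
This is always at most $h^2+m$. The ratios $(N+1)m_j/m$ are close to $1$ outside an event of exponentially small probability. By monotonicity, as $m\to\infty$ we get $\mathcal R_W(1)\le4+o(1)$ and, uniformly in $\nu$,
$$\mathcal R_V(\nu)\ge(1-o(1))\big[h^2(1-V(s'/\nu))^2+NV(t'/\nu)^2\big].$$
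So (4) provides, with $\kappa\triangleq\sqrt{5C_0}$, a value of $\nu$ such that
$$V(t'/\nu)\le\kappa(W(t)+\varepsilon),\qquad1-V(s'/\nu)\le\kappa(1-W(s)).\tag{16}$$

For each $(t',t,\varepsilon)$, the first inequality defines an interval of values of $\nu$ that extends to $\infty$. For each $(s,s')$, the second defines an interval that extends to $0$. We have shown that every interval of the first family meets every interval of the second.

Let $\nu_0$ be the supremum of the left endpoints in the first family. It is positive, as one sees by taking $t$ and $\varepsilon$ small. It is finite, because for large $s$ the intervals of the second family are bounded. Thus the first inequality in (16) holds for all $\nu>\nu_0$ and the second for all $\nu<\nu_0$, whatever the other parameters. It follows that
$$V(u/\nu_0)\le\kappa W(t)\quad(u<t),\qquad1-V(u/\nu_0)\le\kappa(1-W(s))\quad(u>s).$$
By right continuity, $V(\cdot/\nu_0)$ satisfies (15). □

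## 5 Comparison with fast filtering factors

For fixed inputs and constant noise variance, (15) gives domination whether $W$ is slow or fast. In this section we show that, for random inputs, no condition of this kind suffices when $W$ is fast. We first separate $W$ from all the rescalings of a competitor by finitely many values.

**Proposition 4** *Let $V$ and $W$ be filtering factors, with $V$ not a rescaling of $W$. There are points $0<t_1<\dots<t_J$ at which $W$ is differentiable, and $\varepsilon_0>0$, such that*
$$\max_j|V(\lambda_j/\nu)-W(t_j)|\ge\varepsilon_0$$
*for all $\nu>0$ and all positive $\lambda_1,\dots,\lambda_J$ with $|\lambda_j-t_j|\le\varepsilon_0$.*

*Proof* Being monotone, $W$ is differentiable at the points of a sequence $(t_j)$ dense in $(0,\infty)$. If the statement fails, there are $\nu_n>0$ and $\lambda_{j,n}\to t_j$ such that $V(\lambda_{j,n}/\nu_n)\to W(t_j)$ for every $j$. Along a subsequence, $\nu_n\to\nu\in[0,\infty]$.

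The cases $\nu=0$ and $\nu=\infty$ would give $W(t_j)=1$ for all $j$ and $W(t_j)=0$ for all $j$, respectively. Both are impossible. So $0<\nu<\infty$, and $V(s/\nu)\le W(t_j)\le V(t_j/\nu)$ whenever $s<t_j$. Letting $t_j$ decrease to $s$ gives $W(s)=V(s/\nu)$ for every $s$, a contradiction. □

The construction below gives each input in a few small regions a feature of its own. Many weak features are known to act as an implicit ridge penalty (see, e.g., Bartlett et al. 2020); here they are present only on part of the input space. They create there a difference of order $\tau/S$ between the fit at sampled and at unsampled points, where $S$ is about the largest eigenvalue of the Gram matrix. A slow factor leaves a residual of order at least $1/S$ on most of the input space, which hides this difference. For a fast factor, we can choose the regression function so that the bias of $W$ cancels it, while that of a different filter does not.

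For any function $F$ from the spectrum of $\mathcal K$ to $[0,1]$, possibly depending on the sample, let $f_F$ be the expansion with coefficients $\mathcal K^+F(\mathcal K)\mathbf y$.

**Proposition 5** *Let $W$ be a filtering factor with $1-W(s)=O(s^{-q})$, where $1<q\le2$. Let $W$ be differentiable at $0<t_1<\dots<t_J$, and let $\varepsilon_0>0$. There are $c,C>0$ and, for every large $m$, a learning problem with the following properties.*

(i) *$X$ is finite, $K$ is positive definite, $s_K^2\le2/\log^2m$, $1\le f_*\le2$, and the noise is standard Gaussian and independent of the input.*

(ii) *$\mathcal R_W(1)\le C/m$.*

(iii) *With probability tending to one, $\mathcal K$ has positive eigenvalues $\lambda_1,\dots,\lambda_J$ with $|\lambda_j-t_j|\le\varepsilon_0$, and every $F$ with $\max_j|F(\lambda_j)-W(t_j)|\ge\varepsilon_0$ satisfies*
$$\|f_F-f_*\|_\rho^2\ge c\,m^{-\frac{q+1}{2q}}/\log^4m.$$

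*Proof* Implicit constants may depend on $W$, $q$, the $t_j$, and $\varepsilon_0$, but not on $m$ or $F$.

*Step 1: the problem.* Let
$$S\triangleq m^{1/(2q)},\qquad p\triangleq S/\sqrt m,\qquad\tau\triangleq1/\log^2m.$$
Then $p\to0$, $p/S=m^{-1/2}$, and $S^{-2}\le S^{-q}=m^{-1/2}$.

Let $X$ be the disjoint union of a singleton $X_0=\{o\}$ and sets $X_1,\dots,X_J$ of $m^4$ points each. For $j\ge1$, give $X_j$ probability $p$, spread uniformly. Give the remaining probability to $o$. Writing $\chi_j$ for the indicator of $X_j$, define
$$K(u,v)\triangleq\frac Sm+\sum_{j=1}^J\frac{t_j-\tau}{mp}\chi_j(u)\chi_j(v)+\tau\,1_{\{u=v\ne o\}},$$
$$f_*\triangleq1+\frac1S\sum_{j=1}^J(t_j-\alpha_j)\chi_j,\qquad\alpha_j\triangleq\frac\tau{1-(1-\tau/t_j)W(t_j)}.\tag{17}$$
For large $m$ we have $\tau\le t_1/2$ and $\tau\le\alpha_j\le t_j$. With independent standard Gaussian noise, (i) holds.

Let $m_j$ be the number of sampled inputs in $X_j$. Let $\Omega$ be the event that no point other than $o$ is sampled twice and that $|m_j/(mp)-1|\le\sqrt p$ for $j=1,\dots,J$. By the union bound and Chernoff's inequality,
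$$\Pr(\Omega^c)\le m^{-2}+2Je^{-S^2/3}=O(m^{-2}).$$
In Steps 2 and 3 we work on $\Omega$.

*Step 2: reduction to dimension $J+1$.* Let $U$ be the space of functions that are constant on each of $X_0,\dots,X_J$. By evaluation at the sample we identify it with a subspace of $\mathbb R^m$. We give it the norm $\|\cdot\|_m$, which on $U$ is within a factor $2$ of $\|\cdot\|_\rho$. Error terms for vectors refer to this norm.

The subspace $U$ is invariant under $\mathcal K$, and for $u\in U$,
$$\mathcal Ku=S\langle u,1\rangle_m1+Du.$$
Here $D$ multiplies by $0$ on $X_0$ and by
$$\hat t_j\triangleq\tau+(t_j-\tau)\frac{m_j}{mp}=t_j+O(\sqrt p)$$
on $X_j$. From now on, $\mathcal K$ denotes the restriction to $U$.

For $j\ge1$, the vector $v_j\triangleq(\chi_j-m_j/m)/\|\chi_j\|_m$ is orthogonal to $1$ and has norm $1-O(p)$. It satisfies
$$(\mathcal K-t_j)v_j=(D-t_j)v_j=O(\sqrt p).$$
So $\mathcal K$ has an eigenvalue $\lambda_j=t_j+O(\sqrt p)$. Since $\|D\|=O(1)$, it also has an eigenvalue $\lambda_0=S+O(1)$. These are all its $J+1$ eigenvalues, and they stay bounded away from zero and from each other.

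Consequently $v_j$, and hence $\chi_j/\|\chi_j\|_m$, is within $O(\sqrt p)$ of the eigenspace of $\lambda_j$. As $\|\chi_j\|_m=O(\sqrt p)$, every function $\varphi$ on the spectrum satisfies
$$\varphi(\mathcal K)\chi_j=\varphi(\lambda_j)\chi_j+O(p\max|\varphi|).\tag{18}$$

An eigenvector for $\lambda_0$ is $w\triangleq\lambda_0(\lambda_0-D)^{-1}1$. It equals $1$ at $o$ and $1+t_j/S+O(\sqrt p/S+S^{-2})$ on $X_j$. Therefore
$$f_*=w-\frac1S\sum_j\alpha_j\chi_j+O(m^{-1/2}).\tag{19}$$

*Step 3: the error at new inputs.* Let $\Pi$ be multiplication by $\chi_1+\dots+\chi_J$. At $o$ and at the unsampled points, an expansion $\sum_ic_iK_{x_i}$ depends only on the orthogonal projection $\bar{\mathbf c}$ of $\mathbf c$ onto $U$, and it coincides there with $(\mathcal K-\tau\Pi)\bar{\mathbf c}$.

Let $\zeta$ be the projection of the noise vector onto $U$. Given the inputs, $m\|\zeta\|_m^2$ has the chi-square distribution with $J+1$ degrees of freedom. At $o$ and at the unsampled points, $f_*-f_F$ coincides with
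$$e\triangleq Hf_*-(I-H)\zeta\in U,\qquad H\triangleq I-(I-\tau\Pi\mathcal K^{-1})F(\mathcal K).$$
Note that $\|H\|=O(1)$.

Let $w'\triangleq w-(\tau/\lambda_0)\Pi w$, so that $w'(o)=1$ and $\|w'\|_m=O(1)$. Then
$$Hw=(1-F(\lambda_0))w'+\frac\tau{\lambda_0}\Pi w=(1-F(\lambda_0))w'+\frac\tau S\sum_j\chi_j+O(S^{-2}).$$
By (18) and $\lambda_j=t_j+O(\sqrt p)$,
$$H\chi_j=\big[1-(1-\tau/t_j)F(\lambda_j)\big]\chi_j+O(p).$$
By (17), $\tau=\alpha_j[1-(1-\tau/t_j)W(t_j)]$. Applying $H$ to (19), we obtain
$$e=(1-F(\lambda_0))\,w'+\frac1S\sum_{j=1}^J\alpha_j\Big(1-\frac\tau{t_j}\Big)\big(F(\lambda_j)-W(t_j)\big)\chi_j+O\big(m^{-1/2}+\|\zeta\|_m\big).\tag{20}$$

*Step 4: proof of (ii).* Take $F=W$. Then $1-W(\lambda_0)=O(S^{-q})=O(m^{-1/2})$. By differentiability, $W(\lambda_j)-W(t_j)=O(\sqrt p)$, so the second term of (20) has norm $O(p/S)=O(m^{-1/2})$. Thus $\mathbb E[1_\Omega\|e\|_\rho^2]=O(1/m)$.

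It remains to account for $\Omega^c$ and for the sampled points other than $o$, whose total probability is at most $m^{-3}$. By (2), the conditional expectation of $\sup|f_{W,1}-f_*|^2$ given the inputs is $O(m)$. So both contributions are $O(1/m)$.

*Step 5: proof of (iii).* With probability tending to one, $\Omega$ holds and $\|\zeta\|_m^2\le(\log m)/m$. On this event, evaluating (20) at $o$ gives
$$|1-F(\lambda_0)|=O\big(\|e\|_m+\sqrt{(\log m)/m}\big).$$
Substitute this in (20), and use $\alpha_j(1-\tau/t_j)\ge\tau/2$ and the disjointness of the sets $X_j$. We get
$$\frac{\tau\sqrt p}S\max_j|F(\lambda_j)-W(t_j)|=O\big(\|e\|_m+\sqrt{(\log m)/m}\big).$$
Now $\tau^2p/S^2=m^{-(q+1)/(2q)}/\log^4m$, and this is of larger order than $(\log m)/m$ because $q>1$. So $\|e\|_m^2$ is at least a constant times $\tau^2p/S^2$. The unsampled points carry at least half the probability of each of $X_1,\dots,X_J$, and (iii) follows. □

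**Theorem 4** *Let $W$ be a filtering factor with $1-W(s)=O(s^{-q})$, where $1<q\le2$. Let $V_1,\dots,V_k$ be filtering factors, none of them a rescaling of $W$. There are $c,C>0$ and, for every large $m$, a learning problem as in Proposition 5 (i) such that $\mathcal R_W(1)\le C/m$ and, with probability tending to one,*
$$\min_{l\le k}\ \inf_{\nu>0}\|f_{V_l,\nu}-f_*\|_\rho^2\ge c\,m^{-\frac{q+1}{2q}}/\log^4m.$$
*In particular, none of the $V_l$ dominates $W$.*

*Proof* Apply Proposition 4 to each $V_l$. Take the union of the resulting points and the smallest $\varepsilon_0$, and apply Proposition 5 with $F=V_l(\cdot/\nu)$. Since $s_K^2\le2/\log^2m$, the level $\mu=1$ is allowed in (4) for large $m$, whatever the value of $C_1$. The ratio of the expected errors tends to infinity. □

In these problems $f_*\in\mathcal H_K$, because $X$ is finite and $K$ is positive definite. They are therefore well-specified linear regression problems with bounded features. The lower bound holds even if $\nu$ is chosen with knowledge of both the sample and $f_*$.

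For weight decay, $q=2$, and the two points $t_1=1/2$ and $t_2=1$ already handle the usual competitors. Indeed,
$$W_{WD}(t_1)/t_1=2/5<1/2=W_{WD}(t_2)/t_2.$$
For small $\varepsilon_0$, Proposition 5 (iii) thus applies to every $F$ for which $F(\lambda)/\lambda$ is nonincreasing, and to every $F$ with values in $\{0,1\}$. This covers Tikhonov's regularization and its iterates of all orders, gradient flow, and principal component regression. It also covers gradient descent with steps $0<h_l\le1/\|\mathcal K\|$, for which $F(\lambda)=1-\prod_l(1-h_l\lambda)$ is concave on $[0,\|\mathcal K\|]$. On one and the same problem, all of these have excess error at least of order $m^{-3/4}/\log^4m$, while weight decay achieves $O(1/m)$.

## 6 Ordering of the regularized learning techniques

The previous two sections combine into the following characterization.

**Theorem 5** *Let $V$ and $W$ be filtering factors, and let domination be defined by (4).*

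(i) *If $W$ is slow, then $V$ dominates $W$ if and only if some rescaling of $V$ satisfies (15) for some $\kappa$.*

(ii) *If $W$ is fast, then $V$ dominates $W$ if and only if $V$ is a rescaling of $W$.*

*Proof* Part (i) follows from Theorem 3 and Proposition 3. In (ii) we may assume $q\le2$ and apply Theorem 4. A rescaling of $W$ trivially dominates $W$. □

Table 1 lists the consequences for some common techniques.

**Table 1** Domination, in the sense of (4), among six regularized learning techniques

| Learning technique | Filtering factor | Type | Other listed techniques that dominate it |
|---|---|---|---|
| Tikhonov | $s/(1+s)$ | slow | all |
| Mixed, $\beta>0$ | $s^2/(1+\beta s+s^2)$ | slow | weight decay, principal components |
| Weight decay | $s^2/(1+s^2)$ | fast | none |
| Iterated Tikhonov, $k\ge2$ | $1-(1+s)^{-k}$ | fast | none |
| Gradient flow | $1-e^{-s}$ | fast | none |
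| Principal components | $1_{\{s\ge1\}}$ | fast | none |

The last proposition explains why a lower bound on $\mu/s_K^2$ is needed. Without one, no technique would dominate a different one.

**Proposition 6** *Let $V$ and $W$ be filtering factors, with $V$ not a rescaling of $W$. There is $c>0$ such that, for every large $\theta$ and all $m$ large enough in terms of $\theta$, some noiseless learning problem with $s_K^2=\theta$ satisfies*
$$\inf_{\nu>0}\mathcal R_V(\nu)>c\sqrt\theta\;\mathcal R_W(1).$$

*Proof* Take $t_1<\dots<t_J$ and $\varepsilon_0$ from Proposition 4. Define $\varepsilon>0$ by $\theta=Jt_J/\varepsilon^2$, with $\theta$ so large that $J\varepsilon\le1/2$, and let $L\triangleq\sqrt m/\varepsilon$. On $X=\{1,\dots,J\}\times\{0,1\}$, let
$$\rho(j,1)=\frac\varepsilon m,\qquad\rho(j,0)=\frac1J-\frac\varepsilon m,\qquad K((j,k),(j',k'))=1_{\{j=j'\}}\frac{Jt_j}mL^{k+k'}.$$
Then $s_K^2=\theta$. Let $f_*(j,0)=1$ and $f_*(j,1)=LW(t_j)$.

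The kernel has rank one on each block. So every estimator (1) has the form $f(j,k)=L^kb_j$, where $b_j$ is a value of the filtering factor times a weighted average of $1$ and $W(t_j)$, or zero if the block is not sampled. In particular $b_j\in[0,1]$, and
$$\|f-f_*\|_\rho^2=\sum_j\rho(j,0)(b_j-1)^2+\frac1\varepsilon\sum_j(b_j-W(t_j))^2.$$

With probability at least $1-J\varepsilon$, no point $(j,1)$ is sampled. In that case a factor $F$ at level $\nu$ gives $b_j=F(\lambda_j/\nu)$, where $\lambda_j$ is $Jt_j$ times the relative frequency of $(j,0)$. We have $\lambda_j\to t_j$ in probability, and $W$ is continuous at $t_j$. Hence
$$\limsup_{m\to\infty}\mathcal R_W(1)\le1+J\varepsilon\cdot\frac J\varepsilon=1+J^2,\qquad\liminf_{m\to\infty}\ \inf_{\nu>0}\mathcal R_V(\nu)\ge\frac{\varepsilon_0^2}{2\varepsilon}.$$
As $1/\varepsilon$ is proportional to $\sqrt\theta$, the statement follows. □

Theorem 1 and Proposition 6 identify the exact range of the comparison between the two basic techniques. The worst-case ratio of the error of optimally tuned weight decay to that of Tikhonov's regularization with parameter $\gamma$ stays bounded if and only if $s_K^2/(\gamma m)$ does.

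## 7 Conclusions

We have compared spectral regularization techniques by their expected excess errors, for bounded kernels and arbitrary input distributions. Weight decay with centers at the data loses at most a constant factor against Tikhonov's regularization when $\gamma m/s_K^2$ is bounded below, and it can gain a power of the sample size. This gives a statistical justification for the preference that Gnecco and Sanguineti (2009) drew from the filtering factors.

For constant noise variance and cut-off levels above a multiple of $s_K^2\log m$, pointwise comparison of filtering factors decides which techniques dominate a slow one. It does not do so for fast ones. Weight decay, gradient flow, iterated Tikhonov regularization, and principal component regression are mutually incomparable.

Some questions remain. Theorem 5 does not cover filtering factors that are neither slow nor fast, such as those with $1-W(s)$ of order $1/(s\log s)$. The problems in Theorem 4 depend on $m$, and we do not know whether the exponent obtained there is the best possible. Finally, Theorem 1 allows the noise variance to depend arbitrarily on the input, whereas the general criterion (15) has been proved only for constant variance.
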